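# Rating Workers Against Their Own Consensus: The Critical Exponent and the Critical Team Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsensing platform without ground truth can rate each worker by her absolute distance to a consensus, and weight the consensus by the $p$th power of the workers' scores. Scores then determine ratings, and ratings determine scores. This paper determines when this loop converges, for independent and identically distributed tasks, reports in $[0,1]$, and scores that average past ratings with polynomial weights. Call a crowd *honest* if its reports are independent and unbiased given the team and the truth. We prove: (1) Scores converge for every honest crowd, however its teams overlap, if and only if $p\le 3$. For each $p>3$ there is an honest crowd of four workers whose scores almost surely have no limit. (2) For arbitrary crowds and $p\ge2$, the largest mean pairwise disagreement that guarantees convergence is exactly $2/(p+1)$. (3) For a single honest team, the number of workers that guarantees convergence is $\Theta(p2^p)$ as $p\to\infty$. The convergence proof for (1) and (2) rests on a moment inequality, which yields a Lyapunov function that decreases team by team.

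**Index Terms**—Crowdsensing, worker reliability, feedback rating, truth discovery, stochastic approximation, phase transition

## 1 Introduction

Crowdsensing platforms collect measurements from workers of unknown reliability. Xie and Lui [1] proposed to estimate reliability through feedback ratings. Each submission is rated, and a weighted average of a worker's ratings becomes her public score. They proved that the score converges to her true reliability under an assumed model of rating bias.

Two concrete ingredients appear at opposite ends of their paper. Its first example rates a worker by one minus her distance to the estimated truth. Its air quality application estimates the truth by weighting each report with the *fifth power* of its author's score. A platform that adopts both closes a loop.

**Example 1 (Closing the loop).** Take the data of [1, Example 1], scaled to $[0,1]$. Three workers report $0.1$, $0.6$ and $0.8$, and are rated $0.6$, $0.9$ and $0.7$ against the simple average. Suppose they submit the same reports again. With fifth-power weights the consensus moves to $0.594$, and the new ratings are $0.506$, $0.994$ and $0.794$. The second worker is rated higher because she was already ahead.

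The analysis in [1] does not cover this loop. It treats one worker at a time, and its air quality experiment draws ratings from the assumed bias model. The loop can behave very differently.

**Example 2 (Lock-in).** The truth is $0.5$. One worker reports it exactly, and the other reports $0$ or $1$ by tossing a coin. Their true reliabilities are $1$ and $0.5$. If the coin tosser starts with any lead, then under fifth-power weights her score converges to about $0.98$. The score of the perfect worker converges to about $0.52$ (Section 4.1).

A larger exponent discounts bad data more strongly, but it also helps a score to confirm itself. Locating the boundary is difficult for two reasons. Workers serve in overlapping teams, each of which normalizes its weights differently. Also, with absolute distances the dynamics need not ascend any objective function.

We ask: *(1) Which exponents guarantee that scores converge? (2) What can happen beyond them? (3) How many workers must share a task before a large exponent becomes safe?* In the model of Section 2, our contributions are:

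- For $p\ge2$, scores converge almost surely to a unique limit whenever teammates disagree by at most $2/(p+1)$ on average. Reports may be biased and correlated, and teams are arbitrary. Every honest crowd converges when $p\le3$.
- Both bounds are exact. Beyond them, four workers with a fixed report distribution can have scores that almost surely *never converge*. This includes an honest crowd at the exponent $p=5$ used in [1].
- A single honest team of more than $(1+2p/e)2^p$ workers always converges, to a limit near the true reliabilities. For large $p$, this size is optimal up to a constant factor.

Section 2 gives the model and Section 3 the results. Section 4 evaluates them numerically, Section 5 reviews related work, and Section 6 concludes. All proofs are in the supplementary material after the references.

## 2 System Model

We first describe the workers and then the platform.

### 2.1 The Crowd Model

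There are $W$ workers. A task consists of a nonempty *team* $S\subseteq\{1,\dots,W\}$, a true value $x^*\in[0,1]$, and reports $X_w\in[0,1]$ for $w\in S$. Tasks are independent and identically distributed, and we call their law a *crowd*. We assume $c_w\triangleq\mathbb P[w\in S]>0$ for all $w$, and we consider only teams of positive probability.

The error and the true reliability of worker $w$ are
$$\zeta_w\triangleq X_w-x^*,\qquad \theta_w\triangleq1-\mathbb E\big[|\zeta_w|\ \big|\ w\in S\big].$$

**Definition 1.** *The disagreement of a crowd is*
$$D\triangleq\max_S\max_{v,w\in S}\mathbb E\big[|X_v-X_w|\ \big|\ S\big].$$

**Definition 2.** *A crowd is honest if, given $(S,x^*)$, the reports are independent and each has mean $x^*$.*

An honest worker's error distribution may depend on the team and on the true value. Every honest crowd has
$$D\le 1/2. \tag{1}$$
Indeed, $|a-b|\le a+b-2ab$ on $[0,1]^2$, so the conditional mean of $|X_v-X_w|$ is at most $2x^*(1-x^*)$.

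### 2.2 The Feedback Rating Model

Fix an exponent $p>0$. Given scores $\Theta\in(0,\infty)^W$, the platform computes shares, a consensus and ratings for $w\in S$:
$$\pi_w\triangleq\frac{\Theta_w^p}{\sum_{v\in S}\Theta_v^p},\qquad \widehat X\triangleq\sum_{v\in S}\pi_vX_v,\qquad R_w\triangleq1-|X_w-\widehat X|. \tag{2}$$

As in [1], a worker's score is the weighted average of her ratings, in which her $j$th rating has weight $j^\mu$. Here $\mu\ge0$ is fixed, and $\mu=0$ is the simple average. Until her first rating, she has an arbitrary initial score in $(0,1]$. Since $R_w\ge\pi_w$, scores stay in $(0,1]$.

Let $\Theta(n)$ be the score vector after $n$ tasks. **All results hold for every $\mu\ge0$ and all initial scores.**

The mean rating of $w$ in team $S$, and her overall mean rating, are
$$r_w^S(\Theta)\triangleq\mathbb E[R_w\mid S],\qquad F_w(\Theta)\triangleq\frac1{c_w}\sum_{S\ni w}\mathbb P[S]\,r_w^S(\Theta).$$

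**Definition 3.** *An equilibrium is a score vector $\Theta^*$ with $F(\Theta^*)=\Theta^*$.*

The map $F$ is continuous and takes values in $\mathcal K\triangleq[1-D,1]^W$. If $D<1$, an equilibrium exists by Brouwer's theorem.

### 2.3 Technical Questions

- *The platform operator:* How large can $p$ be if scores must converge for an unknown crowd?
- *The worker:* Does her long-run score depend on early luck? Does it exist at all?
- *The requester:* Can hiring a larger team make the scores stable and accurate?

## 3 Theoretical Analysis

We first reduce the random process to the map $F$. We then find the critical exponent and the critical team size.

### 3.1 Implications From the Model

**Lemma 1.** *Suppose $D<1$.*

*(a) Almost surely, for every $w$,*
$$\liminf_n F_w(\Theta(n))\le\liminf_n\Theta_w(n)\le\limsup_n\Theta_w(n)\le\limsup_n F_w(\Theta(n)).$$
*In particular, $\Theta(n)$ approaches $\mathcal K$, and if it converges then its limit is an equilibrium.*

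*(b) Let $L\ge0$ be continuously differentiable on $(0,\infty)^W$ and vanish only at an equilibrium $\Theta^*$. If $\nabla L(\Theta)\cdot(F(\Theta)-\Theta)<0$ on $\mathcal K\setminus\{\Theta^*\}$, then $\Theta(n)\to\Theta^*$ almost surely.*

*(c) Let $F$ be $C^2$ near an equilibrium $\Theta^*$. Let $\ell\in\mathbb C^W$ be a left eigenvector of the Jacobian $F'(\Theta^*)$ whose eigenvalue has real part greater than $1$. Suppose that, at the scores $\Theta^*$, the sum $\sum_{w\in S}\ell_w(R_w-\Theta_w^*)/c_w$ is not almost surely zero. Then $\mathbb P[\Theta(n)\to\Theta^*]=0$.*

Lemma 1 collects standard tools from stochastic approximation [2]. Part (c) applies a theorem of Raimond and Tarrès [3], which extends one of Pemantle [4].

### 3.2 Convergence Up to the Critical Exponent

The first ingredient is a moment inequality.

**Lemma 2.** *Let $V,V'$ be independent copies of a square-integrable random variable. For $0\le\tau\le1/2$,*
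$$\mathbb E\big[\,|V|\cdot|V'-\mathbb EV-\tau V|\,\big]\le\mathbb E[V^2].$$

Equality holds for a fair random sign, which corresponds to a team split into two equal camps. Lemma 2 lets us compare any two score vectors within one team. Put $P\triangleq\max\{p,2\}$.

**Lemma 3.** *Suppose $D\le2/(P+1)$. If positive score vectors $\Theta,\Theta'$ differ on a team $S$, then*
$$\sum_{w\in S}\big(\Theta_w^p-\Theta_w'^{\,p}\big)\,\frac{\Theta'_w\,r_w^S(\Theta)-\Theta_w\,r_w^S(\Theta')}{\Theta_w+\Theta'_w}<0. \tag{3}$$

Individual terms of (3) need not be negative. What matters is that the coefficients of the ratings depend only on the worker's own two scores. The inequalities for different teams can therefore be added.

**Theorem 1.** *Suppose $D\le 2/(\max\{p,2\}+1)$. Then there is exactly one equilibrium $\Theta^*$, and $\mathbb P[\lim_n\Theta(n)=\Theta^*]=1$.*

Theorem 1 states that initial scores and early luck are forgotten. It includes the boundary case, and it allows biased and correlated reports. It does not say that $\Theta^*=\theta$. We address accuracy in Section 3.4.

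### 3.3 Non-Convergence Beyond the Critical Exponent

Example 2 might suggest that a large exponent only makes the limit depend on history. In fact the limit may not exist.

**Theorem 2.** *Let $p>1$ and $D_0>2/(p+1)$. There is a crowd of four workers with $D<D_0$ for which*
$$\mathbb P[\Theta(n)\text{ converges}]=0.$$
*If $p>3$, this crowd can be chosen honest.*

The four workers mostly work in two fixed pairs, each close to lock-in. Occasionally all four share a task. On these tasks, a lead in the first pair creates a lead in the second pair, which in turn reverses the first lead. Combining (1) with Theorems 1 and 2 gives the exact thresholds.

**Corollary 1.** *Scores converge almost surely for every honest crowd if and only if $p\le3$. For $p\ge2$, they converge almost surely for every crowd with $D\le D_0$ if and only if $D_0\le2/(p+1)$.*

The threshold has a simple meaning in the language of [1]. For two workers with disagreement $D$, the mean ratings sum to $2-D$. Along the line $\Theta_1+\Theta_2=2-D$, the slope of $F_1$ with respect to $\Theta_1$ at equal scores is $pD/(2-D)$. This slope plays the role of the rating bias $\eta$ in [1]. Corollary 1 says that, for $p\ge2$, the two-worker condition $\eta\le1$ governs all crowds and all team structures.

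### 3.4 The Critical Team Size

In a large team, each worker has less influence on the consensus against which she is rated.

**Theorem 3.** *Consider an honest crowd in which each worker has the same mean absolute error in all of her teams. Suppose every team has at least $k$ members, where*
$$k>(1+2p/e)\,2^p.$$
*Then there is exactly one equilibrium $\Theta^*$, the scores converge to it almost surely, and*
$$\max_w|\Theta_w^*-\theta_w|\le\sqrt{\frac{2^p}{2ep\,(k-2^p)}}.$$

The condition on errors is automatic when there is a single team. One might expect $O(2^p)$ workers to suffice, because at equilibrium no share exceeds $2^p/k$. The extra factor $p$ is nevertheless necessary.

**Theorem 4.** *There are absolute constants $c>0$ and $p_0$ with the following property. For all $p\ge p_0$ and $p\le W\le c\,p2^p$, there is an honest crowd of $W$ workers, all of whom work on every task, for which $\mathbb P[\Theta(n)\text{ converges}]=0$.*

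No individual dominates this crowd. The instability comes from three factions, each with order $p$ accurate workers who produce rare outliers. Each faction's outliers lower the ratings of one other faction, in a cycle.

**Corollary 2.** *Let $W^*(p)$ be the least integer such that scores converge almost surely for every honest single-team crowd with at least $W^*(p)$ workers. Then $W^*(p)=1$ for $p\le3$, and $W^*(p)=\Theta(p2^p)$ as $p\to\infty$.*

## 4 Numerical Results

The numbers in this section come from explicit formulas. We report no simulations.

### 4.1 Impact of the Exponent

In Example 2 the two reports always differ by $1/2$. Hence the ratings are deterministic, and the scores sum to $3/2$ after the first task. Write them as $\frac34(1\mp t)$, where $t>0$ means that the coin tosser leads. Each task moves $t$ toward $\varphi(t)/3$, where
$$\varphi(t)\triangleq\tanh(p\operatorname{artanh}t).$$

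For $p=5$, a nonzero fixed point solves $7t^4+10t^2=1$, whose only positive root is $t\approx0.306$. Since $\varphi$ is increasing and $\varphi'(0)/3>1$, every positive $t$ converges to this root. Table 1 compares several exponents.

**TABLE 1: Impact of the Exponent**

| $p$ | Largest safe $D$ | Sufficient size of an honest team | Limit in Example 2 (exact worker, coin tosser) |
|---|---|---|---|
| 2 | 2/3 | any | (0.750, 0.750) |
| 3 | 1/2 | any | (0.750, 0.750) |
| 4 | 2/5 | 64 | (0.551, 0.949) |
| 5 | 1/3 | 150 | (0.520, 0.980) |

**Lessons Learned.** Crossing $p=3$ has a large effect. Already at $p=4$, a worker whose reports carry no information can hold a score near $0.95$ forever.

### 4.2 Applications to AQI Estimation

The air quality index (AQI) experiment of [1] uses $p=5$. Its normalized reports have mean $0.5$ or $0.8$ and standard deviation $0.1$. If these reports are independent, then
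$$D\le\sqrt{0.3^2+2(0.1)^2}=\sqrt{0.11}<1/3.$$
Theorem 1 therefore shows that closing the loop on this population gives convergent scores, for any mix of the two worker types.

**Lessons Learned.** On an AQI scale of $[0,100]$, fifth-power weights guarantee convergence when teammates differ by at most $33\frac13$ points on average. No larger number gives this guarantee.

## 5 Related Work

Xie and Lui [1] proved convergence for one worker whose mean rating is a given function of her own score. We keep their rating formula, their polynomial aggregation rules and their power-weighted estimator. We derive the rating bias from these rules, which couples the workers. We do not model task selection.

Reweighting reports by their distance to a consensus is known as iterative filtering [5], [6] or truth discovery [7], [8]. De Kerchove and Van Dooren [6] study squared distances with affine weights through an objective function that the iteration ascends. They also note that the reciprocal weights of Laureti et al. [5] can give several solutions, so multiple equilibria as in Example 2 are a known phenomenon. Allahbakhsh and Ignjatovic [9] use an objective function for categorical votes, without claiming uniqueness. Theorems 2 and 4 show a different failure, in which the only equilibrium is unstable.

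The closest results for absolute distances are those of Li et al. [10] and Saúde et al. [11]. The latter study the batch version of (2) with $p=1$, arbitrary participation, and distances multiplied by a factor $\lambda$. Their Lemma 2 gives convergence by contraction for $\lambda\le1/(1+\Delta)$, where $\Delta\le1$ is the range of the reports. In our notation, this regime has $p=1$ and $D\le1/2$. At that disagreement, Theorem 1 gives a unique fixed point up to $p=3$. Our convergence statements concern the streaming process rather than the batch iteration. We know of no earlier sharp exponent or team size for this process.

Two classical ideas guided the proofs. First, $D/(2-D)$ is Birkhoff's contraction bound [12] for a matrix with entries in $[1-D,1]$. This explains the threshold for a single team, but it does not directly handle overlapping teams. Second, the three factions in Theorem 4 imitate the repressilator [13], and their behavior resembles cycling in fictitious play [14]. Our contribution there is to realize such a cycle with independent, unbiased, nonstrategic workers in a team of the largest possible order.

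## 6 Conclusion

We studied workers who are rated by absolute distance to a consensus weighted by the $p$th power of their scores. Convergence for all honest crowds holds exactly when $p\le3$. For $p\ge2$, the exact disagreement threshold is $2/(p+1)$. For a single honest team and large $p$, the critical size has order $p2^p$.

Three questions remain open. We have not determined the disagreement threshold for $p<2$, nor the amplitude of the non-convergent motion. The constants in Theorem 4 are not explicit, so the exact critical team size at $p=5$ is also unknown.

## Supplementary Material

### A. Proof of Lemma 1

A worker's $i$th rating enters her score with step size
$$i^\mu\Big/\sum_{j\le i}j^\mu=(\mu+1)/i+O(i^{-2}).$$
Let $f_w(n)$ be the fraction of the first $n$ tasks that include $w$, and let $\bar f_w=\max\{f_w,c_w/2\}$. Almost surely $f_w(n)\to c_w$. With $\gamma_n=(\mu+1)/(n+1)$, we therefore have
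$$\Theta_w(n+1)-\Theta_w(n)=\gamma_n\Big[\frac{c_w}{\bar f_w}(F_w-\Theta_w)+\xi_w(n+1)+O(1/n)\Big]. \tag{4}$$
Here $F_w,\Theta_w,\bar f_w$ are evaluated at time $n$, the implied constant is almost surely finite, and
$$\xi_w(n+1)=\big(\mathbb 1_{\{w\in S\}}(R_w-\Theta_w)-c_w(F_w-\Theta_w)\big)\big/\bar f_w$$
is a bounded martingale difference.

The series $\sum_n\gamma_n\xi(n+1)$ converges almost surely. So $Z(n)=\Theta(n)+\sum_{j\ge n}\gamma_j\xi(j+1)$ satisfies $Z(n)-\Theta(n)\to0$ and
$$Z(n+1)=(1-\gamma_n)Z(n)+\gamma_n\big(F(\Theta(n))+o(1)\big).$$

*(a)* This follows from the last recursion, since $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

*(b)* As $Z(n)$ approaches $\mathcal K$,
$$L(Z(n+1))-L(Z(n))=\gamma_n\big[\nabla L(Z(n))\cdot(F(Z(n))-Z(n))+o(1)\big].$$
Fix $\varepsilon>0$. By compactness, for large $n$ the bracket is below a negative constant whenever $L(Z(n))\ge\varepsilon$. The increments tend to zero and $\sum\gamma_n=\infty$, so $\limsup L(Z(n))\le\varepsilon$. Hence $Z(n)\to\Theta^*$.

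*(c)* We use the following special case of [3, Theorem 2.2.4].

> Let $z_{n+1}-z_n=(h(z_n)+e_{n+1}+r_{n+1})/(n+1)$ in $\mathbb R^d$, with $r_n$ adapted and $e_n$ bounded martingale differences. Suppose $h(z^*)=0$, $h$ is $C^2$ near $z^*$, and $h'(z^*)$ has an eigenvalue with positive real part. Let $e_n^+$ be the spectral projection of $e_n$ associated with all such eigenvalues. If, on an event $\Gamma$, $\sum\|r_n\|^2<\infty$ and $\liminf\mathbb E[\|e_{n+1}^+\|^2\mid\mathcal F_n]>0$, then $\mathbb P[\Gamma\cap\{z_n\to z^*\}]=0$.

Apply it to $z_n=(\Theta(n),f(n))$ with $\Gamma=\{\Theta(n)\to\Theta^*\}$. The recursion consists of (4) and
$$f_w(n+1)-f_w(n)=(\mathbb 1_{\{w\in S\}}-f_w(n))/(n+1).$$
The Jacobian at the limit point is block diagonal, with blocks $(\mu+1)(F'(\Theta^*)-I)$ and $-I$. Thus $(\ell,0)$ is an unstable left eigenvector, and $|\ell\cdot\xi(n+1)|$ is at most a constant times $\|e_{n+1}^+\|$. On $\Gamma$, the conditional second moment of $\ell\cdot\xi(n+1)$ converges to the second moment of the sum in the hypothesis, which is positive. ∎

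### B. Proof of Lemma 2

The left side is convex in $\tau$, and the case $\tau=0$ follows from the Cauchy–Schwarz inequality. So let $\tau=1/2$. Put $m=\mathbb EV$, $Z=V-m$, $Z'=V'-m$, and
$$K=VZ'-\tfrac12V^2,\qquad K'=V'Z-\tfrac12V'^2,\qquad Q=\tfrac14(Z+Z')^2+\tfrac12m^2.$$
Expanding gives
$$Q-K=\big(\tfrac12(Z'-Z)-m\big)^2+\tfrac12Z^2\ge0,$$
$$K+K'=ZZ'-\tfrac12(Z-Z')^2-m^2\le Q.$$
By symmetry $K'\le Q$, and clearly $0\le Q$. Hence the positive parts satisfy $K^++K'^+\le Q$, so $2\mathbb EK^+\le\mathbb EQ=\frac12\mathbb EV^2$.

Since $\mathbb EK=-\frac12\mathbb EV^2$, the left side of the lemma equals $\mathbb E|K|=2\mathbb EK^+-\mathbb EK\le\mathbb EV^2$. ∎

### C. Proof of Lemma 3

All sums are over $S$. Let $\pi,\pi'$ be the shares under $\Theta,\Theta'$, and let $\sigma=\sum\Theta_v^p$ and $\sigma'=\sum\Theta_v'^{\,p}$. Define
$$\nu_w=\frac{\pi_w+\pi'_w}2,\quad T_w=\frac{\pi_w-\pi'_w}{\pi_w+\pi'_w},\quad M=\frac{\sigma-\sigma'}{\sigma+\sigma'},\quad V_w=T_w+M,\quad \delta_w=\frac{\Theta_w-\Theta'_w}{\Theta_w+\Theta'_w}.$$
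Then $\nu$ is a probability vector, $\sum\nu_vT_v=0$, and
$$\Theta_w^p-\Theta_w'^{\,p}=(\sigma+\sigma')\nu_wV_w,\qquad \frac{\Theta'_w\pi_v-\Theta_w\pi'_v}{\Theta_w+\Theta'_w}=\nu_v(T_v-\delta_w). \tag{5}$$

*Step 1: comparing $V_w$ with $\delta_w$.* Let $a=\operatorname{artanh}T_w$ and $b=\operatorname{artanh}M$. Then $a+b=p\operatorname{artanh}\delta_w$ and
$$V_w=\frac{2\sinh(a+b)}{\cosh(a+b)+\cosh(a-b)}.$$
So $V_w$ and $\delta_w$ have the same sign. For $z>0$, the function $k\mapsto k\tanh(z/k)$ is strictly increasing. Therefore
$$|V_w|\le2\tanh\frac{|a+b|}2\le P\tanh\frac{|a+b|}P\le P|\delta_w|. \tag{6}$$
If $\delta_w\ne0$, equality throughout requires $p=2$ and $T_w=M$.

*Step 2: linearizing the rating.* Fix $w$ with $\delta_w\neq0$. Let $t=\operatorname{sign}(X_w-\widehat X)$, where $\widehat X$ is computed from $\Theta'$ if $\delta_w>0$ and from $\Theta$ if $\delta_w<0$. Put
$$A_v=1-\mathbb E[t\,(X_w-X_v)\mid S].$$
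Since $|y|\ge ty$, we have $r_w^S(\Theta)\le\sum\pi_vA_v$ and $r_w^S(\Theta')\le\sum\pi'_vA_v$. Equality holds for the score vector that defines $t$.

Let $\Delta_w$ denote the fraction in (3). In both cases, (5) gives
$$\operatorname{sign}(\delta_w)\,\Delta_w\le\operatorname{sign}(\delta_w)\sum_v\nu_vA_v(T_v-\delta_w).$$
Now $A_w=1$ and $|A_v-A_{v'}|\le D\le2/(P+1)$. So all $A_v$ lie within $1/(P+1)$ of the number $\max_vA_v-1/(P+1)$, which is at least $P/(P+1)$. Using $\sum\nu_vT_v=0$, and then (6) with the triangle inequality, we get
$$\begin{aligned}(P+1)\operatorname{sign}(\delta_w)\,\Delta_w&\le\sum_v\nu_v|T_v-\delta_w|-P|\delta_w|\\&\le\sum_v\nu_v\Big|T_v-\frac{V_w}P\Big|-|V_w|-(P-1)\Big(|\delta_w|-\frac{|V_w|}P\Big).\end{aligned}$$

*Step 3: summing.* By (5), the left side of (3) is at most $(\sigma+\sigma')/(P+1)$ times
$$\Big[\sum_{w,v}\nu_w\nu_v|V_w|\Big|T_v-\frac{V_w}P\Big|-\sum_w\nu_wV_w^2\Big]-(P-1)\sum_w\nu_w|V_w|\Big(|\delta_w|-\frac{|V_w|}P\Big).$$
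The $\nu$-mean of $V$ is $M$, so the bracket is nonpositive by Lemma 2 with $\tau=1/P$. The last sum is nonnegative by (6).

If the last sum is positive, we are done. If it vanishes, then $p=2$ and every $V_w$ equals $0$ or $2M$. Some $V_w$ is nonzero, so $M\neq0$, and each of the two values has $\nu$-mass $1/2$. The bracket then equals $M^2-2M^2<0$. ∎

### D. Proof of Theorem 1

Take any equilibrium $\Theta^*$ and define
$$L(\Theta)=\sum_wc_w\Theta_w^*\int_{\Theta_w^*}^{\Theta_w}\frac{t^p-\Theta_w^{*p}}{t+\Theta_w^*}\,dt.$$
This function is nonnegative and vanishes only at $\Theta^*$. Since $F(\Theta^*)=\Theta^*$,
$$c_w\Theta_w^*\big(F_w(\Theta)-\Theta_w\big)=\sum_{S\ni w}\mathbb P[S]\big(\Theta_w^*r_w^S(\Theta)-\Theta_wr_w^S(\Theta^*)\big).$$
Hence $\nabla L(\Theta)\cdot(F(\Theta)-\Theta)$ is the average over teams of the left side of (3), with $\Theta'=\Theta^*$. By Lemma 3, it is negative for every $\Theta\ne\Theta^*$. This excludes other equilibria, and Lemma 1(b) gives convergence. ∎

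### E. Proof of Theorem 2

*The crowd.* Index the workers by $\mathbb Z_4$. Let $d^*=2/(p+1)$ and $b=d^*/16$. We will choose $\kappa>0$ small and $d$ close to $d^*$. A fraction $1-\kappa$ of each worker's tasks are pair tasks, and the rest are joint tasks.

- *Pair tasks.* The team is $\{0,2\}$ or $\{1,3\}$ with equal probability, and $x^*=1/2$. If $d\le1/2$, the first worker reports $1/2$ and the second reports $1/2\pm d$. Otherwise they report $(1-d)/2$ and $(1+d)/2$.
- *Joint tasks.* All four workers take part. A uniform type $j\in\mathbb Z_4$ selects one of four distinct true values in $[1/4,3/4]$. Worker $j$ has error $\pm2b$, worker $j+1$ has error $\pm b$, and the others are exact.

All signs are fair and independent. This crowd has $D=d$, and it is honest if $d\le1/2$.

In a pair task, $R_w=1-d\,\pi_{w+2}$. For joint tasks, use the fact that $\mathbb E|{\pm u}\pm u'|=\max\{u,u'\}$ for $u,u'\ge0$. When the four shares are near $1/4$, the mean rating in a joint task is therefore
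$$J_w=1-\tfrac b4\big[3(1-\pi_w)+2\pi_{w+1}+2\pi_{w+2}\big]. \tag{7}$$

Put $x_1=\Theta_0-\Theta_2$, $x_2=\Theta_1-\Theta_3$, $s_1=\Theta_0+\Theta_2$ and $s_2=\Theta_1+\Theta_3$. Let $z=\sum_w i^w\Theta_w=x_1+ix_2$. With $\varphi$ as in Section 4.1, and wherever (7) holds,
$$\sum_wi^wF_w=(1-\kappa)d\,\big[\varphi(x_1/s_1)+i\varphi(x_2/s_2)\big]+\frac{\kappa b}4(5+2i)\sum_wi^w\pi_w, \tag{8}$$
where $\pi$ denotes the shares in the team of four.

*The symmetric equilibrium is unstable.* There is an equilibrium $\Theta^*$ with all scores equal to $s/2$, where
$$s=(1-\kappa)(2-d)+\kappa(2-13b/8).$$
The linear part of (8) at $\Theta^*$ is $\lambda z$, with
$$\lambda=\frac ps\Big[(1-\kappa)d+\frac{\kappa b}8(5+2i)\Big].$$
So $\ell=(i^w)_w$ is a left eigenvector of $F'(\Theta^*)$ with eigenvalue $\lambda$.

At $\kappa=0$ we have $\lambda=pd/(2-d)$, which equals $1$ at $d^*$ and has positive derivative in $d$. By the implicit function theorem, we can choose $d=d^*+O(\kappa)$ such that
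$$\operatorname{Re}\lambda=1+\kappa^2,\qquad\operatorname{Im}\lambda=\frac{pb}{4s}\,\kappa.$$
For small $\kappa$ we have $d<\min\{D_0,1\}$, and $d<1/2$ if $p>3$.

Consider a joint task of type $0$ with both errors positive. At $\Theta^*$, workers $0$ and $2$ are at distances $5b/4$ and $3b/4$ from the consensus, so $\sum i^wR_w\ne0$. All $c_w$ are equal and $\sum i^w\Theta^*_w=0$. Lemma 1(c) therefore excludes convergence to $\Theta^*$.

*There is no other equilibrium for small $\kappa$.* Take any limit of equilibria as $\kappa\to0$. It has $s_j=2-d^*=pd^*$, so $t=x_j/s_j$ solves $\varphi(t)=pt$. Since $p>1$, we have $|\varphi(t)|<p|t|$ for $t\ne0$, and hence $t=0$. Thus all equilibria are close to $\Theta^*$ when $\kappa$ is small, and (8) applies to them.

Let $\Theta$ be such an equilibrium. The two ratings in a pair task always sum to $2-d$, so
$$|s_1-s|+|s_2-s|=O(\kappa)\big(|z|+|s_1-s|+|s_2-s|\big).$$
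This gives $s_j-s=O(\kappa|z|)$. Insert the expansion $\varphi(t)=pt-\frac13p(p^2-1)t^3+O(t^5)$ into (8) to obtain
$$0=(\lambda-1)z-C\,(x_1^3+ix_2^3)+O(\kappa|z|^2+|z|^5),$$
where $C$ stays between two positive constants as $\kappa\to0$.

Suppose $z\ne0$, and multiply by $\bar z$. Since $x_1^4+x_2^4\ge|z|^4/2$, the real part gives $|z|^2=O(\kappa^2+\kappa|z|)$, so $|z|=O(\kappa)$. The imaginary part then gives
$$\operatorname{Im}\lambda=O(|z|^2+\kappa|z|)=O(\kappa^2),$$
which is false for small $\kappa$. Hence $z=0$, and so $s_1=s_2=s$ and $\Theta=\Theta^*$. Lemma 1(a) completes the proof. ∎

### F. Proof of Theorem 3

Let $a_w=1-\theta_w$ and $K=2^p/k<1$. For $\Theta\in[1/2,1]^W$, every share satisfies $\pi_w\le K\Theta_w^p\le K$. Conditioning on $(S,x^*,X_w)$ and applying Jensen's inequality gives
$$\mathbb E\big[|X_w-\widehat X|\ \big|\ S\big]\ge(1-\pi_w)a_w. \tag{9}$$
With (1), this shows that $F$ maps $[1/2,1]^W$ into the box
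$$\mathcal B=\prod_w\big[1/2,\ 1-(1-K)a_w\big].$$
All equilibria lie in $\mathcal B$. Two applications of Lemma 1(a) show that $\Theta(n)$ approaches $\mathcal B$.

Since $-x^*\le\zeta_v\le1-x^*$, we have $\zeta_v^2\le(1-x^*)\zeta_v^++x^*\zeta_v^-$. The two parts $\zeta_v^\pm$ have equal means given $(S,x^*)$, so $\mathbb E[\zeta_v^2\mid S]\le a_v/2$. On $\mathcal B$, it follows that
$$\pi_v\,\mathbb E[\zeta_v^2\mid S]\le\frac{K\,\Theta_v^p(1-\Theta_v)}{2(1-K)}\le\frac K{2ep(1-K)}\triangleq B.$$

Take a direction $h$ with $\|h\|_\infty\le1$. Put $y_v=h_v/\Theta_v$ and $\bar y=\sum\pi_vy_v$. The derivative of the shares in this direction is
$$\dot\pi_v=p\,\pi_v(y_v-\bar y). \tag{10}$$
The derivative of $\widehat X$ is $\sum\dot\pi_v\zeta_v$. The errors are orthogonal given $S$, and $|y_v|\le2$. So this derivative has second moment at most
$$p^2B\sum_v\pi_v(y_v-\bar y)^2\le4p^2B.$$

Integrating along segments shows that $F$ is Lipschitz on $\mathcal B$ in the maximum norm, with constant $\Lambda=2p\sqrt B$. The hypothesis on $k$ is exactly $\Lambda<1$. Thus the equilibrium $\Theta^*$ is unique, and Lemma 1(a) gives
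$$\limsup_n\|\Theta(n)-\Theta^*\|_\infty\le\Lambda\limsup_n\|\Theta(n)-\Theta^*\|_\infty.$$
This proves convergence. Finally,
$$|\Theta_w^*-\theta_w|\le\max_S\mathbb E\big[|\widehat X-x^*|\ \big|\ S\big]\le\sqrt B.\qquad∎$$

### G. Proof of Theorem 4

We choose a small $\varepsilon$, then a much smaller $\varepsilon_1$, and then a large $p$. Asymptotic estimates in $p$ may depend on $\varepsilon$ and $\varepsilon_1$, but they are uniform in $W$. Estimates written $O(\varepsilon)$ or $O(\delta)$ have absolute constants and hold for all large $p$.

*The crowd.* Let $c=\varepsilon_1/2$, $m=\lfloor\varepsilon p\rfloor$ and $J=e^{15}/m$. Define $A$ by
$$W(1-A)^p=\varepsilon_1p.$$
Since $p\le W\le cp2^p$, we have $J\le A\le\frac12-3p^{-2}$ for small $\varepsilon_1$ and large $p$.

Form three groups $G_0,G_1,G_2$ of $m$ *experts* each, with indices taken modulo $3$. Call the remaining workers *guessers*. A task has a uniform type $j\in\{0,1,2\}$ and true value $\frac12+jp^{-2}$. The error of worker $w$ is $\zeta_w=U_w+B_w$, where all the following ingredients are independent given $j$.

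- *The outlier $U_w$.* If $w\in G_j$, it equals $\pm1/4$ with total probability $144/p$, and $0$ otherwise. If $w\notin G_j$, it is $0$.
- *The background $B_w$.* This is a sum of two terms. The first is $\pm J$ for $w\in G_j\cup G_{j+1}$, is $0$ for $w\in G_{j-1}$, and is $\pm A$ for guessers. The second has a symmetric $C^\infty$ density supported in $[-p^{-2},p^{-2}]$, the same for all workers.

All signs are fair. The reports lie in $[0,1]$, and $x^*$ determines $j$, so the crowd is honest. The smooth term makes $F$ infinitely differentiable.

Guessers have $\theta_w=1-A$. Experts have a common reliability $1-O(1/p)$, and $\mathbb E|U_w|=12/p$. Write $Y=\sum\pi_v\zeta_v$, so that $R_w=1-|Y-\zeta_w|$, and let $\Pi_g=\sum_{v\in G_g}\pi_v$.

*Step 1: locating the equilibria.* The disagreement is at most $A+O(1/p)$. At any equilibrium, therefore, $\sum\Theta_v^p=\Omega(W(1-A)^p)=\Omega(p)$, and so $\pi_w=O(\Theta_w^p/p)$.

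By (9), a guesser has $\Theta_w\le1-A+O(1/p)$, and hence $\pi_w=O((1-A)^p/p)$. Note that $A^r(1-A)^p=O(p^{-r})$ for $r=1,2$, and that $J=O(1/p)$. Thus all workers satisfy
$$\pi_w(1-\theta_w)=O(p^{-2}),\qquad\pi_w\,\mathbb E[B_w^2\mid j]=O(p^{-3}).$$
By independence,
$$\mathbb E\Big[\Big(\sum_vb_vB_v\Big)^2\ \Big|\ j\Big]=O(p^{-3})\quad\text{whenever all }|b_v|\le\pi_v. \tag{11}$$
In particular, $\mathbb E|Y|\le12/p+O(p^{-3/2})$. By the triangle inequality and (9), every equilibrium lies in the box
$$\mathcal B=\{\Theta:\ -13\le p(\Theta_w-\theta_w)\le1\ \text{ for all }w\}.$$

Throughout $\mathcal B$, the weights $\Theta_w^p$ of any two experts differ by a factor of at most $e^{15}$. The experts' total weight is at least $c(\varepsilon)p$ for some $c(\varepsilon)>0$, and the guessers' total weight is at most $e^2\varepsilon_1p$. Choose $\varepsilon_1$ so that the guessers' total share is at most $\varepsilon$. Then every expert has $\Omega(1/p)\le\pi_v\le J/3$, and (11) holds on all of $\mathcal B$.

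*Step 2: the Jacobian on $\mathcal B$.* Take $\|h\|_\infty\le1$. By (10), $|\dot\pi_v|\le5p\pi_v$. Put $t_w=\operatorname{sign}(Y-\zeta_w)$. Then
$$(F'h)_w=-\sum_v\dot\pi_v\,\mathbb E[t_w\zeta_v].$$
The backgrounds contribute $O(p^{-1/2})$ by (11), and the outlier $U_w$ contributes $O(1/p)$.

Now take $v\in G_g$ with $v\ne w$, and put $Q=Y-\pi_vU_v-\zeta_w$. Given the type, $Q$ is independent of $U_v$. Averaging over $U_v$ gives
$$\mathbb E[t_wU_v]=\frac{12}p\,\mathbb P\big[|Q|<\pi_v/4\ \big|\ j=g\big].$$

With probability at least $1-144\varepsilon$, no worker other than $v$ has an outlier. By (11) and Chebyshev's inequality, $|\sum_u\pi_uB_u|<\pi_v/8$ with probability $1-o(1)$. When both events occur, $Q=\sum_u\pi_uB_u-B_w$.

If $w\in G_{g-1}$, then $|B_w|\le p^{-2}$, so $|Q|<\pi_v/4$. Otherwise $|B_w|\ge J-p^{-2}$, so $|Q|>\pi_v/4$. Hence
$$(F'h)_w=\begin{cases}-\dfrac{12}p\,\dot\Pi_{g+1}+O(\varepsilon),&w\in G_g,\\[2mm]O(\varepsilon),&w\text{ a guesser.}\end{cases} \tag{12}$$

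*Step 3: the equilibrium is unique.* The vector $\theta$ lies in $\mathcal B$. By symmetry, $F_w(\theta)$ is the same for all experts, and the three $\Pi_g(\theta)$ are equal. Integrate (12) from $\theta$ to an equilibrium $\Theta$, along a segment of length at most $13/p$. This gives
$$p\,\Theta_w=C-12\,\Pi_{g+1}+O(\varepsilon)\qquad(w\in G_g),$$
with $C$ independent of $w$ and $g$. For experts, $p\log\Theta_w=p(\Theta_w-1)+o(1)$. Therefore
$$\Pi_g=\frac{e^{-12\Pi_{g+1}}}{\sum_{g'}e^{-12\Pi_{g'}}}+O(\varepsilon).$$

Without the error term, the only solution is $(\frac13,\frac13,\frac13)$. Indeed, $\Pi_g-\Pi_{g+1}$ then has the sign opposite to that of $\Pi_{g+1}-\Pi_{g+2}$, and going around the cycle of length three forces all differences to vanish.

By compactness, there is a $\delta\ge\varepsilon$, tending to $0$ with $\varepsilon$, such that every equilibrium lies in the convex set
$$\mathcal B'=\{\Theta\in\mathcal B:\ \text{all expert scores are within }\delta/p\text{ of each other}\}.$$

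Let $\bar h_g$ be the average of $h$ over $G_g$, and let $\bar h$ be the average of these three numbers. Define a matrix $H$ by $(Hh)_w=-4(\bar h_{g+1}-\bar h)$ for $w\in G_g$, and $(Hh)_w=0$ for guessers. On $\mathcal B'$, each expert has $\pi_v=(1+O(\delta))/(3m)$. So (10) and (12) give
$$\|F'-H\|_\infty=O(\delta)\quad\text{on }\mathcal B'. \tag{13}$$

On its range, $H$ acts as $-4$ times a cyclic shift of the groups. Hence $H^4=-64H$, and
$$(I-H)^{-1}=I+(H+H^2+H^3)/65.$$
Since $\|H\|_\infty\le8$, this inverse has norm bounded by an absolute constant. By (13), two equilibria satisfy
$$\|(I-H)(\Theta-\Theta')\|_\infty=O(\delta)\,\|\Theta-\Theta'\|_\infty.$$
For small $\varepsilon$ they therefore coincide.

*Step 4: the equilibrium is unstable.* The law of the error vector is invariant under permutations within each group, and under a cyclic rotation of the groups that fixes the guessers. By uniqueness, the equilibrium $\Theta^*$ has the same symmetries, and $F'(\Theta^*)$ commutes with them.

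Let $\omega=e^{2\pi i/3}$. Put $\ell_w=\omega^g$ on $G_g$ and $\ell_w=0$ on guessers. Up to a scalar, $\ell$ is the only vector that transforms as it does under these symmetries. It is therefore a left eigenvector of $F'(\Theta^*)$. Since $\ell H=-4\bar\omega\,\ell$, (13) shows that its eigenvalue is $-4\bar\omega+O(\delta)$. The real part is $2+O(\delta)>1$.

Finally, with positive probability a task has no outlier and $|Y|<J/4$. On such a task, each member of $G_{j-1}$ is rated higher than every other expert. The three group sums of ratings are then not all equal, so $\ell\cdot R\neq0=\ell\cdot\Theta^*$.

Lemma 1(c) excludes convergence to $\Theta^*$, and Lemma 1(a) excludes every other limit. ∎
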